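\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\calP}{\mathcal P}
\newcommand{\calG}{\mathcal G}
\newcommand{\calV}{\mathcal V}
\newcommand{\calE}{\mathcal E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Dev}{\mathrm{Dev}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\RS}{\mathsf{RentOrStop}}

\title{Stopping No Sooner Than Necessary: Instance-Optimal Selective Imitation Under Arbitrary Dynamics Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
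\maketitle

\begin{abstract}
In selective imitation learning, a cloned policy may hand control to the expert when the dynamics have shifted. Existing guarantees bound how often it stops in the training environment. They allow it to stop in every test episode once the two environments are easy to tell apart. We show that one algorithm, which knows neither environment, stops essentially as rarely as possible in \emph{every} test environment. Suppose that some learner, given both environments and $k$ demonstrations, guarantees regret $\epsilon$ for every expert in a finite class $\Pi$ and every bounded trajectory cost, and that it stops with probability $\alpha$ for the true expert. Our algorithm, $\RS$, then stops with probability at most $(1+\eta)\alpha+O(\epsilon)$ and has regret $O(\epsilon/\eta)$. It uses $O(k\log|\Pi|/\eta^2)$ demonstrations and $\tilde O(\log|\Pi|/\epsilon)$ of its own stopped test episodes. The guarantee is horizon-free, covers stochastic policies, and needs no expert data from the test environment. It rests on a reduction to ski rental, which also gives the exact tradeoff between regret and stopping when competing with the best stopping rule for the version space. The symmetric point of this tradeoff tends to $e/(e-1)$ as the horizon $H$ grows. Finally, when the training environment covers the individual test transitions, we show that the number of demonstrations needed to avoid stopping grows as $\tilde\Theta(\sqrt H)$.
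\end{abstract}

\section{Introduction}

A policy cloned from demonstrations in one environment can fail without warning in another. \citet{GPW} proposed allowing such a policy to stop. They showed that it can have low regret before stopping in an arbitrary test environment $N$, while rarely stopping in the training environment $M$.

The policy is deployed in $N$, however, and its value depends on how much of the work it does there. A car that returns control to the driver at the first gust of wind meets both requirements and is of little use in a windy city. The one known bound on test-side stopping \citep[Appendix B.5]{GPW} is for deterministic policies, and it is never smaller than the total variation distance between \emph{entire} expert trajectories in $M$ and $N$. A steady crosswind typically drives that distance to one as the horizon grows, even if the car never leaves familiar states.

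\citet{GPW} close by asking whether knowledge of the shift, such as a density ratio bound or a parametric form, can reduce test-side stopping. We study the strongest form of this question: \emph{can a learner that knows nothing about the shift stop as rarely as one that knows both environments exactly?}

We show that, up to a logarithmic factor in demonstrations and a constant factor in regret, it can. A stopping rule designed for a particular kind of shift is therefore nearly matched by a single generic one.

\subsection{Our approach and results}

We run a base policy and keep a weight on each \emph{validator}, that is, each policy that explains the demonstrations well. Taking one more step incurs a \emph{rent}, equal to the weighted regret that the step adds against the validators. Stopping incurs a one-time price. This is a ski-rental problem, and it has a good solution that uses no forecast of the future and hence no model of the dynamics. Between episodes we raise the weights of the validators against which we incurred too much regret. This update can be computed from the prefix that was actually executed.

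\paragraph{Competing with the best stopping rule (Section~\ref{sec:competitive}).} Let $\OPT$ be the least test-side stopping rate of any rule with regret at most $\epsilon$ against every validator. Regret $\rho\epsilon$ and stopping rate $\kappa\cdot\OPT$ can be approached from finitely many test episodes, uniformly over test environments, if and only if
\begin{equation}\label{eq:admissible}
\rho\left(1-\Bigl(1-\frac{\kappa}{\rho H}\Bigr)_+^H\right)\ge 1 .
\end{equation}
The upper bound holds even if an adversary changes the dynamics in every episode. It also holds for the expected time under expert control in place of the stopping rate.

\paragraph{Competing with learners that know the shift (Section~\ref{sec:instance}).} Our main result is the guarantee in the abstract. The competing learner may be improper, computationally unbounded, and tailored to the pair $(M,N)$. We also show that the factor $\log|\Pi|$ in demonstrations is necessary.

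\paragraph{Structured shift (Section~\ref{sec:coverage}).} Suppose that each single transition $(s_{h-1},s_h)$ is at most $C$ times more likely in $N$ than in $M$. Trajectories may still be exponentially more likely. We show that $O(C\sqrt H\log|\Pi|/\epsilon)$ demonstrations suffice for a deterministic class to act almost without stopping, and that this is tight up to a logarithm. Stochastic classes need an additional $O(C\log|\Pi|/\epsilon^2)$.

\subsection{Related work}

Three lines of work are closest to ours. The first is abstention under arbitrary shift. We take the model and the idea of validators from \citet{GPW}, who extend the PQ learning framework of \citet{GKKM}. For a single step, \citet{KK} choose where to abstain by minimizing the worst-case test loss over the version space, and $\OPT$ is a sequential, constrained form of their objective. Their optimum is attainable with factor one, which we show is impossible for $H\ge2$. \citet{GSSV} bound single-step test rejection through total variation. In online prediction with adversarial injections \citep{GHMS,BEGNY,Mon}, abstaining on shifted inputs is free, whereas it is the quantity we minimize. Ensemble-based and budgeted handoff rules are used in practice \citep{Menda,Hoque}.

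The second is competitive analysis. The ratio $e/(e-1)$ for ski rental is due to \citet{KMMO}. Our rule is a variant of the standard fractional algorithm \citep{BJN}, and the constant $1-(1-1/H)^H$ also appears in multi-stage matching \citep{FN}. We use the multiplicative update of \citet{CMS} to price constraints, in the manner of \citet{PST}. What is new here is the reduction of selective imitation to these tools, and the proof that it loses nothing.

The third concerns the value of distributional knowledge and coverage. \citet{GPS} show that knowing the input distribution can save a factor $\log|\Pi|$ in supervised learning, and \citet{DP} study learners that compete with distribution-specific guarantees. \citet{FBM} give horizon-free rates for behavior cloning without shift, and \citet{Spencer} study imitation under bounded state density ratios. \citet{JRX} transfer second moments of additive trajectory functionals under state-action coverage at a cost of $H^3$. We need a different inequality, for hitting probabilities, and find its exact horizon dependence.

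\section{Problem Formulation}\label{sec:setup}

\paragraph{Markov decision processes.} All environments share a horizon $H$ and countable state and action spaces. They may differ arbitrarily in their initial distributions and transitions. The class $\Pi$ is a finite set of Markov policies, possibly stochastic and nonstationary, and contains the expert $\pi^\star$. We write $\calP_E^\pi$ for the law of the trajectory $(s_1,a_1,\dots,s_H,a_H)$ of $\pi$ in environment $E$, and $\E^{E,\pi}$ for its expectation. The squared Hellinger distance is $D^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. Logarithms are natural.

\paragraph{Stopping rules.} Let $\calG_h$ be generated by $(s_1,a_1,\dots,s_h)$. A \emph{stopping rule} is a possibly randomized stopping time $\tau\in[H+1]$. The policy acts at steps $h<\tau$, and $\tau=H+1$ means that it never stops. We identify $\tau$ with its \emph{survival process}
\[
1=p_0\ge p_1\ge\dots\ge p_H\ge0,
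\]
where $p_h$ is $\calG_h$-measurable. To run the rule, draw a uniform $U\in(0,1)$ and stop at the first $h$ with $p_h\le U$. A \emph{selective policy} is a pair $(\pi,\tau)$, where $\pi$ may be history-dependent and need not lie in $\Pi$. Let $\calP_E^{\pi|\tau}$ be the law of its stopped prefix.

\subsection{Problem statement}

Fix \emph{handoff prices} $1\ge\lambda_1\ge\dots\ge\lambda_H>\lambda_{H+1}=0$.

\begin{definition}[Handoff cost and deviation]
For policies $\pi,\pi'$ and a stopping rule $\tau$, let
\[
\alpha_E(\pi,\tau)\coloneqq\E^{E,\pi}[\lambda_\tau],\qquad
\Dev_E(\pi,\pi';\tau)\coloneqq\TV\bigl(\calP_E^{\pi|\tau},\calP_E^{\pi'|\tau}\bigr).
\]
\end{definition}

With $\lambda_1=\dots=\lambda_H=1$, the handoff cost is the stopping rate. With $\lambda_h=(H+1-h)/H$, it is the fraction of the episode left to the expert.

Deviation from $\pi^\star$ is our measure of regret. It equals the worst case, over trajectory costs in $[0,1]$, of the regret from following $\pi$ until $\tau$ and the expert afterwards. If total costs lie in $[0,C_{\max}]$, both the stopped and the switched regret of \citet{GPW} are at most $C_{\max}\Dev_N(\pi,\pi^\star;\tau)$. For fixed $\tau$, deviation is symmetric and obeys the triangle inequality, and
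\begin{equation}\label{eq:lipschitz}
|\alpha_E(\pi,\tau)-\alpha_E(\pi',\tau)|\le\Dev_E(\pi,\pi';\tau).
\end{equation}

The learner knows neither environment and has two sources of data:
\begin{itemize}
\item \textbf{Labeled training rollouts:} $m$ independent trajectories from $\calP_M^{\pi^\star}$.
\item \textbf{Its own test episodes:} $n$ episodes in $N$, in each of which it runs a selective policy and sees only the stopped prefix.
\end{itemize}
It sees no costs and no expert behavior in $N$. Our bounds include the regret of these $n$ episodes. For deterministic classes, the state-only expert trajectories of \citet{GPW} can replace them (Section~\ref{sec:algorithm}).

\begin{definition}[Informed learners]
An \emph{informed learner} for $(M,N)$ is any randomized map from $k$ labeled training rollouts to a selective policy $(\hat\pi,\tau)$. The map may depend arbitrarily on $M$ and $N$. It is \emph{$\epsilon$-sound} if $\E[\Dev_N(\hat\pi,\pi;\tau)]\le\epsilon$ for every $\pi\in\Pi$, when the rollouts come from $\pi$. Let $\alpha^\star_{k,\epsilon}(M,N,\pi^\star)$ be the infimum, over $\epsilon$-sound informed learners, of $\E[\alpha_N(\hat\pi,\tau)]$ when the rollouts come from $\pi^\star$.
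\end{definition}

An informed learner can simulate any number of its own episodes in either environment. The infimum is taken separately for each $\pi^\star$.

\begin{problem}[Instance-optimal selective imitation]\label{prob:main}
Find one learner whose output satisfies, for every $(M,N,\pi^\star)$:
\begin{itemize}
\item \textbf{Soundness:} its deviation from $\pi^\star$ in $N$ is $O(\epsilon)$.
\item \textbf{Test-side optimality:} its handoff cost in $N$ is not much more than $\alpha^\star_{k,\epsilon}(M,N,\pi^\star)$.
\end{itemize}
\end{problem}

\section{Competing with the Best Stopping Rule}\label{sec:competitive}

We first fix the base policy and choose only when to stop. Let $\pi_0$ maximize the likelihood of the demonstrated actions. Let the version space $\calV$ consist of the policies whose likelihood is at least $\delta/(2|\Pi|)$ times that of $\pi_0$, and put $z\coloneqq\log(2|\Pi|/\delta)/m$. By a standard argument (Lemma~\ref{lem:mle}), the event
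\[
\calE\coloneqq\Bigl\{\pi^\star\in\calV,\ \text{ and }\ D^2(\calP_M^\pi,\calP_M^{\pi^\star})\le\tfrac32z\ \text{ for all }\pi\in\calV\Bigr\}
\]
has probability at least $1-\delta$. Our benchmark in this section is
\[
\OPT_N(\epsilon)\coloneqq\inf\Bigl\{\alpha_N(\pi_0,\sigma):\ \max_{\pi\in\calV}\Dev_N(\pi_0,\pi;\sigma)\le\epsilon\Bigr\},
\]
where $\sigma$ ranges over all stopping rules, including those designed with knowledge of $N$.

\subsection{First attempt: Stopping when a validator objects}

The rule of \citet{GPW} for deterministic classes samples about $1/\epsilon$ validators and stops when one of them disagrees with $\pi_0$. Such committees can stop needlessly. Take $H=1$ and $\epsilon=1/K$. Let $N$ be uniform on $10K$ states, and let validator $i$ disagree with $\pi_0$ only at state $i$. Never stopping has deviation $\epsilon/10$, so $\OPT_N(\epsilon)=0$. Yet a committee of $K$ uniformly drawn validators stops with probability at least $1-e^{-1/10}$.

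Optimizing $\sigma$ directly does not work either. This is a constrained optimal stopping problem in an unknown MDP, and the learner may never see the same state twice.

\subsection{Stopping as a rent-or-buy problem}

Our starting point is that deviation is an expected sum of nonnegative charges, each of which can be computed before acting and without knowing the dynamics. For policies $\pi,\pi'$, let
\[
L_h\coloneqq\prod_{j\le h}\frac{\pi'_j(a_j\mid s_j)}{\pi_j(a_j\mid s_j)},
\]
with $L_0=1$ and $L_h=0$ if a denominator vanishes. Define the \emph{rent}
\begin{equation}\label{eq:rent}
r_h^{\pi,\pi'}\coloneqq\sum_a\bigl(\pi_h(a\mid s_h)-L_{h-1}\pi'_h(a\mid s_h)\bigr)_+-(1-L_{h-1})_+ .
\end{equation}
For deterministic policies, the rent along a trajectory of $\pi$ is one at the first disagreement and zero elsewhere.

\begin{lemma}[Deviation is expected rent]\label{lem:rent}
The rent is nonnegative and $\calG_h$-measurable. For every environment $E$ and every rule $\tau$ with survival process $p$,
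\[
\Dev_E(\pi,\pi';\tau)=\E^{E,\pi}\bigl[(1-L_{\tau-1})_+\bigr]=\E^{E,\pi}\Bigl[\sum_{h=1}^Hp_h\,r_h^{\pi,\pi'}\Bigr].
\]
\end{lemma}

Call a pair $\rho,\kappa\ge1$ \emph{$H$-admissible} if it satisfies \eqref{eq:admissible}. Given rents $r_1,r_2,\ldots\ge0$ that arrive one at a time, put $x_h\coloneqq r_h/\lambda_h$, $p_0=1$, and
\begin{equation}\label{eq:rule}
p_h\coloneqq\begin{cases}\dfrac{p_{h-1}-\rho x_h}{1-x_h}&\text{if }\rho x_h<p_{h-1},\\[1ex]0&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}[Rent or buy]\label{lem:ski}
If $(\rho,\kappa)$ is $H$-admissible, then $p$ is nonnegative and nonincreasing, and
\[
\sum_{h=1}^H\bigl(p_hr_h+(p_{h-1}-p_h)\lambda_h\bigr)\le\min_{j\in[H+1]}\Bigl\{\rho\sum_{h<j}r_h+\kappa\lambda_j\Bigr\}.
\]
\end{lemma}

This inequality holds on every trajectory. It therefore holds in expectation under all dynamics at once.

\subsection{Algorithm and guarantees}\label{sec:algorithm}

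Algorithm~\ref{alg:main} applies \eqref{eq:rule} to a weighted sum of the validators' rents. The weights are not normalized: their total sets the exchange rate between regret and stopping.

\begin{algorithm}[H]
\caption{$\RS$}\label{alg:main}
\begin{algorithmic}[1]
\Require base policy $\pi_0$, validators $\calV$, factor $\rho$, tolerance $\epsilon$, step size $\gamma$
\State $W_1(\pi)\gets1/|\calV|$ for every $\pi\in\calV$.
\For{episodes $t=1,\dots,n$}
\State Let $\tau_t$ be the rule \eqref{eq:rule} for the rents $r_h=\sum_{\pi\in\calV}W_t(\pi)\,r_h^{\pi_0,\pi}$.
\State Run $(\pi_0,\tau_t)$ and observe the stopped prefix.
\State $g_t(\pi)\gets\bigl(1-\prod_{h<\tau_t}\pi_h(a_h\mid s_h)/\pi_{0,h}(a_h\mid s_h)\bigr)_+$ for every $\pi\in\calV$.
\State $W_{t+1}(\pi)\gets W_t(\pi)\bigl(1+\gamma(g_t(\pi)-\rho\epsilon)\bigr)$ for every $\pi\in\calV$.
\EndFor
\State \Return $(\pi_0,\bar\tau)$, where $\bar\tau$ runs $\tau_t$ for a uniformly random $t\in[n]$.
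\end{algorithmic}
\end{algorithm}

We allow episode $t$ to take place in its own environment $N_t$. An adversary may choose $N_t$ after seeing the past and the rule $\tau_t$, but not that episode's random draws. Expectations below are over the test episodes.

\begin{theorem}[$\RS$ guarantee]\label{thm:competitive}
Fix any $\pi_0$ and finite $\calV$. Let $(\rho,\kappa)$ be $H$-admissible, $0<\epsilon\le1/\rho$, and $0<\gamma\le1/2$. Then, for every $\pi\in\calV$,
\begin{align}
\frac1n\sum_{t=1}^n\E\bigl[\Dev_{N_t}(\pi_0,\pi;\tau_t)\bigr]&\le(1+3\gamma)\rho\epsilon+\frac{2\log(\kappa|\calV|/\epsilon)}{\gamma n},\label{eq:sound}\\
\frac1n\sum_{t=1}^n\E\bigl[\alpha_{N_t}(\pi_0,\tau_t)\bigr]&\le\frac\kappa n\sum_{t=1}^n\E\bigl[\OPT_{N_t}(\epsilon)\bigr]+\frac1{\gamma n}.\label{eq:competitive}
\end{align}
Moreover, for every $t$ and every fixed environment $E$,
\begin{equation}\label{eq:complete}
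\E\bigl[\alpha_E(\pi_0,\tau_t)\bigr]\le\frac\kappa\epsilon\max_{\pi\in\calV}\TV(\calP_E^{\pi_0},\calP_E^\pi).
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
The two lemmas show that, in each episode, the handoff cost plus $1/\gamma$ times the expected growth of the total weight is at most $\kappa\OPT_{N_t}(\epsilon)$. Summing gives \eqref{eq:competitive}. Comparison with the rule that stops at once shows that the expected total weight stays below $\kappa/\epsilon$. No single weight can then grow much, which gives \eqref{eq:sound}. The full proof is in Appendix~\ref{app:competitive}.
\end{proof}

A pair is admissible for every horizon when $\rho(1-e^{-\kappa/\rho})\ge1$. For $\eta\in(0,1]$, examples are
\[
\Bigl(\frac e{e-1},\frac e{e-1}\Bigr),\qquad\Bigl(1+\eta,\ (1+\eta)\log\bigl(1+\tfrac1\eta\bigr)\Bigr),\qquad\Bigl(\frac3\eta,\ 1+\frac\eta2\Bigr).
\]
Sections~\ref{sec:instance} and~\ref{sec:coverage} use the last pair, with a fixed test environment.

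\begin{corollary}\label{cor:tuned}
Let $\eta\in(0,1]$ and $0<\epsilon\le\eta/18$. Run Algorithm~\ref{alg:main} in $N$ with $\rho=3/\eta$, tolerance $6\epsilon$, $\gamma=1/3$, and $n\ge3\log(|\Pi|/\epsilon)/\epsilon$. On the event $\calE$,
\[
\E\bigl[\Dev_N(\pi_0,\pi^\star;\bar\tau)\bigr]\le\frac{38\epsilon}\eta
\qquad\text{and}\qquad
\E\bigl[\alpha_N(\pi_0,\bar\tau)\bigr]\le\Bigl(1+\frac\eta2\Bigr)\alpha_N(\pi^\star,\sigma)+6\epsilon
\]
for every rule $\sigma$ with $\max_{\pi\in\calV}\Dev_N(\pi^\star,\pi;\sigma)\le3\epsilon$.
\end{corollary}

\paragraph{Stopping in the training environment.} For deterministic classes, on $\calE$, inequality \eqref{eq:complete} bounds the expected handoff cost in $M$ by $3\kappa z/\epsilon$. This preserves the $O(\log|\Pi|/\epsilon^2)$ completeness rate of \citet{GPW}, whatever test environments have been encountered.

\paragraph{Learning fully offline.} Suppose that $\Pi$ is deterministic and that we have state-only expert trajectories from $N$. Let $N'$ be the environment whose states follow the expert's Markov chain in $N$, regardless of the actions. Each such trajectory simulates one episode in $N'$. Take the rents to be the first-disagreement indicators, so that $\bar\tau$ depends only on states. The expert has the same trajectory law in $N$ and $N'$, so by Lemma~\ref{lem:rent} all deviations from $\pi^\star$ agree in the two environments. By \eqref{eq:lipschitz},
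\[
\alpha_N(\pi_0,\bar\tau)\le\alpha_{N'}(\pi_0,\bar\tau)+\Dev_N(\pi_0,\pi^\star;\bar\tau).
\]
Thus Corollary~\ref{cor:tuned}, and Theorems~\ref{thm:main} and~\ref{thm:coverage} below, hold with no interaction, with $38\epsilon/\eta$ added to the handoff cost.

\subsection{Lower bound for every horizon}

Can a learner do better by predicting the future from its test episodes? In the worst case it cannot, however many it has.

\begin{theorem}[The tradeoff is exact]\label{thm:frontier}
Let $H\ge2$ and $\lambda_1=\dots=\lambda_H=1$, and suppose that $\rho,\kappa\ge1$ is not $H$-admissible. There are $\epsilon,\xi>0$, a finite deterministic class $\Pi\ni\pi_0$, and an environment $M$ on which all of $\Pi$ agrees (so $\calV=\Pi$), with the following property. For every $n$ and every learner that outputs a selective policy $(\hat\pi,\tau)$ after $n$ test episodes, there are $N$ and $\pi^\star\in\Pi$ such that
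\[
\E\bigl[\Dev_N(\hat\pi,\pi^\star;\tau)\bigr]\ge\rho\epsilon+\xi
\quad\text{or}\quad
\E\bigl[\alpha_N(\hat\pi,\tau)\bigr]\ge\kappa\OPT_N(\epsilon)+\xi .
\]
The same holds if the learner is given $n$ state-only expert trajectories from $N$.
\end{theorem}

The best symmetric factor is therefore exactly $1/(1-(1-1/H)^H)$. It is $1$ for $H=1$, it is $4/3$ for $H=2$, and it increases to $e/(e-1)$. Insisting on $\rho=1$ costs exactly a factor $H$ in stopping, while $\rho=1+\eta$ costs only $O(\log(2/\eta))$.

\section{Competing with Learners That Know the Shift}\label{sec:instance}

The benchmark $\OPT_N$ commits to one base policy and one version space. An informed learner can choose other actions, and can use the demonstrations to answer only those questions about the expert that matter in $N$. Our main result shows that this freedom is worth little, and solves Problem~\ref{prob:main}.

\begin{theorem}[Instance optimality]\label{thm:main}
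Let $m\ge48k\log(2|\Pi|/\delta)/\eta^2$, and run $\RS$ as in Corollary~\ref{cor:tuned}. With probability at least $1-\delta$ over the demonstrations, for every test environment $N$,
\[
\E\bigl[\Dev_N(\pi_0,\pi^\star;\bar\tau)\bigr]\le\frac{38\epsilon}\eta
\qquad\text{and}\qquad
\E\bigl[\alpha_N(\pi_0,\bar\tau)\bigr]\le(1+\eta)\,\alpha^\star_{k,\epsilon}(M,N,\pi^\star)+8\epsilon .
\]
\end{theorem}

\begin{proof}[Proof sketch]
With $k$ demonstrations, an informed learner cannot tell $\pi^\star$ from any $\pi\in\calV$, except on a fraction $\beta=\eta/4$ of samples. On the remaining samples it must stop before $\pi$ and $\pi^\star$ diverge, whatever actions it takes. The exceptional samples depend on $\pi$, so we cannot simply discard them. Instead, we average the learner's survival process over all samples and subtract $\beta$. Because rents are nonnegative, the resulting rule is sound against all of $\calV$ at once, and Corollary~\ref{cor:tuned} applies. See Appendix~\ref{app:instance}.
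\end{proof}

The algorithm does not use $k$. Given $m$ demonstrations, it competes with the largest $k$ that the theorem allows. The next result, which is in the spirit of \citet{GPS}, shows that the logarithmic gap between $m$ and $k$ cannot be closed.

\begin{proposition}\label{prop:log}
Let $H=1$ and $\lambda_1=1$. For every $K$ there are a deterministic class of size $2K$, a test environment $N$, and training environments $M_0,\dots,M_K$ such that:
\begin{enumerate}
\item $\alpha^\star_{k,\epsilon}(M_j,N,\pi^\star)=0$ for all $j$ and $\pi^\star$, whenever $k\ge18\log(2/\epsilon)$.
\item Any single learner that is $0.1$-sound for every $(M_j,N)$ and uses $m\le\log_3(K/100)$ demonstrations stops with probability at least $0.7$ on $(M_0,N)$ for some expert.
\end{enumerate}
\end{proposition}

\section{Stopping Rates Under Structured Shift}\label{sec:coverage}

To bound the handoff cost under an assumption on the shift, it now suffices to exhibit one good rule $\sigma$. We do so for a density ratio bound on single transitions. Let
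\[
\mu_h^E(s,s')\coloneqq\Pr_{E,\pi^\star}(s_{h-1}=s,\ s_h=s'),
\]
where $s_0$ is a fixed dummy state. For $C\ge1$, define the first \emph{uncovered} step by
\[
\sigma_C\coloneqq\min\Bigl(\bigl\{h:\mu_h^N(s_{h-1},s_h)>C\mu_h^M(s_{h-1},s_h)\bigr\}\cup\{H+1\}\Bigr).
\]
Errors that are concentrated in a few training trajectories may be spread over many test trajectories. A union bound charges a factor $H$ for this. The Markov property reduces the charge to $\sqrt H$.

\begin{lemma}[Hitting probabilities under shift]\label{lem:hitting}
For every set $A$ of time-state pairs,
\[
\Pr_{N,\pi^\star}\bigl(\exists h<\sigma_C:(h,s_h)\in A\bigr)\le3C\sqrt H\,\Pr_{M,\pi^\star}\bigl(\exists h:(h,s_h)\in A\bigr).
\]
\end{lemma}

\begin{theorem}[Guarantee under transition coverage]\label{thm:coverage}
Run $\RS$ as in Corollary~\ref{cor:tuned}. With probability at least $1-\delta$, for every $N$ and every $C\ge1$ such that
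\[
m\ge C\Bigl(\frac{36\sqrt H}\epsilon+\frac{25}{\epsilon^2}\Bigr)\log\frac{2|\Pi|}\delta,
\]
its expected deviation is at most $38\epsilon/\eta$ and its expected handoff cost is at most $(1+\eta/2)\,\alpha_N(\pi^\star,\sigma_C)+6\epsilon$. For deterministic classes the term $25/\epsilon^2$ can be dropped.
\end{theorem}

The algorithm thus stops about as rarely as the expert leaves the covered transitions, although it estimates no density ratio and does not know $C$. When all transitions are covered, the proof also shows that plain behavior cloning has deviation at most $3\epsilon$ in $N$.

\subsection{Lower bound under transition coverage}

\begin{theorem}\label{thm:coverage-lower}
Let $C\ge2$, $d,H\ge1$, $0<\epsilon\le1/32$, and $\lambda_1=\dots=\lambda_H=1$. There are a deterministic class with $\log|\Pi|\le d\log(H/\epsilon)$ and environments with $\mu_h^N\le C\mu_h^M$ for all $h$ and all experts, such that the following holds. Every $\epsilon$-sound informed learner with at most $Cd\sqrt H/(3200\epsilon)$ demonstrations stops in $N$ with probability at least $1/2$ for some expert.
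\end{theorem}

The hard instance is a crosswind. In training, the state performs a random walk on a cycle and visits about $\sqrt H$ sites per episode. At test time it drifts and visits $H$ sites. The two trajectory laws are at total variation distance at least $1-2^{1-H}$, so a bound in terms of that distance says nothing here, while Theorem~\ref{thm:coverage} is tight up to a logarithm.

\section{Conclusion}

We gave a selective imitation learner that, in every test environment, stops about as rarely as any sound learner that knows the shift. We also found the exact cost of not knowing the future of a trajectory, and the horizon dependence under transition coverage.

Several questions remain. Our algorithm enumerates the version space, so efficient implementations for structured classes are open. Our benchmark requires soundness for all trajectory costs, and a learner that knows both the cost and the dynamics could sometimes act for longer. We also assumed realizability, and that a handoff is immediate and final. It would be useful to know what is achievable when the expert needs advance notice, or can return control to the policy.

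\newpage
\appendix

\section{Proofs from the Stopping-Rule Section}\label{app:competitive}

\subsection{Supporting technical lemmas}

The first lemma is standard and appears as Lemma C.1 of \citet{GPW}.

\begin{lemma}\label{lem:mle}
The event $\calE$ has probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $R(\pi)$ be the likelihood ratio of $\pi$ to $\pi^\star$ on the demonstrations, let $D_\pi^2=D^2(\calP_M^\pi,\calP_M^{\pi^\star})$, and let $B=2|\Pi|/\delta$. We have $\E R(\pi)\le1$ and $\E\sqrt{R(\pi)}\le e^{-mD_\pi^2}$. By Markov's inequality and a union bound, with probability at least $1-\delta$, every $\pi$ satisfies $R(\pi)\le B$ and $\sqrt{R(\pi)}\le Be^{-mD_\pi^2}$. The first bound, at $\pi_0$, gives $\pi^\star\in\calV$. Every $\pi\in\calV$ has $R(\pi)\ge R(\pi_0)/B\ge1/B$, so the second gives $mD_\pi^2\le\frac32\log B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rent}]
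Measurability is clear from \eqref{eq:rent}. Nonnegativity follows from $\sum_a(c_a)_+\ge(\sum_ac_a)_+$.

The probability of a stopped prefix is a product of transition probabilities, action probabilities, and the probability that the rule ends there. Only the action probabilities depend on the policy. Hence the likelihood ratio of $\calP_E^{\pi'|\tau}$ to $\calP_E^{\pi|\tau}$ is $L_{\tau-1}$ on the support of the latter. The formula $\TV(P,Q)=\sum_x(P(x)-Q(x))_+$ gives the first equality.

Put $X_h=(1-L_h)_+$, so that $X_0=0$. Under $\pi$ we have $\E[X_h-X_{h-1}\mid\calG_h]=r_h^{\pi,\pi'}$, since actions of $\pi$-probability zero contribute nothing to \eqref{eq:rent}. Averaging over the randomization of $\tau$ and using that $p_h$ is $\calG_h$-measurable,
\[
\E X_{\tau-1}=\sum_h\E\bigl[p_h(X_h-X_{h-1})\bigr]=\sum_h\E\bigl[p_hr_h^{\pi,\pi'}\bigr].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ski}]
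In the first case of \eqref{eq:rule} we have $x_h<1$, and $0<p_h\le p_{h-1}$ because $\rho\ge1\ge p_{h-1}$. Put $y_h=\min\{x_h,p_{h-1}/\rho\}\in[0,1]$. In both cases, substitution gives
\[
p_hr_h+(p_{h-1}-p_h)\lambda_h=\rho\lambda_hy_h
\qquad\text{and}\qquad
\rho-p_{h-1}=(\rho-p_h)(1-y_h).
\]
Let $Y=\sum_hy_h$. The second identity and the AM--GM inequality give
\[
\rho-1=(\rho-p_H)\prod_h(1-y_h)\le\rho\Bigl(1-\frac YH\Bigr)^H.
\]
Admissibility says that $\rho(1-\kappa/(\rho H))_+^H\le\rho-1$. Hence $Y\le\kappa/\rho$. Since $\lambda_hy_h\le r_h$ and the prices are nonincreasing, every $j\in[H+1]$ satisfies
\[
\rho\sum_h\lambda_hy_h\le\rho\sum_{h<j}r_h+\rho\lambda_jY\le\rho\sum_{h<j}r_h+\kappa\lambda_j.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:competitive}}

The weights are positive because $\gamma\rho\epsilon\le1/2$. Let $\overline W_t=\sum_\pi W_t(\pi)$, so that $\overline W_1=1$. Write $\E_t$ for expectation given the past and $N_t$.

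\paragraph{Step 1 (One episode).} Fix an environment $E$ and a rule $\sigma$. Apply Lemma~\ref{lem:ski} to a full trajectory of $\pi_0$, with $j=\sigma$, and take expectations. By Lemma~\ref{lem:rent},
\begin{equation}\label{eq:episode}
\alpha_E(\pi_0,\tau_t)+\sum_\pi W_t(\pi)\Dev_E(\pi_0,\pi;\tau_t)
\le\kappa\,\alpha_E(\pi_0,\sigma)+\rho\sum_\pi W_t(\pi)\Dev_E(\pi_0,\pi;\sigma).
\end{equation}
The full trajectory is used only in the analysis. Lemma~\ref{lem:rent} also gives $\E_tg_t(\pi)=\Dev_{N_t}(\pi_0,\pi;\tau_t)$, so
\begin{equation}\label{eq:drift}
\frac{\E_t\overline W_{t+1}-\overline W_t}\gamma=\sum_\pi W_t(\pi)\Dev_{N_t}(\pi_0,\pi;\tau_t)-\rho\epsilon\overline W_t .
\end{equation}

\paragraph{Step 2 (Handoff cost).} In \eqref{eq:episode}, take $E=N_t$ and take the infimum over the rules $\sigma$ that are feasible for $\OPT_{N_t}(\epsilon)$. With \eqref{eq:drift}, this gives
\[
\alpha_{N_t}(\pi_0,\tau_t)+\frac{\E_t\overline W_{t+1}-\overline W_t}\gamma\le\kappa\OPT_{N_t}(\epsilon).
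\]
Take expectations and sum over $t$. Since $\overline W_{n+1}\ge0$ and $\overline W_1=1$, we obtain \eqref{eq:competitive}.

\paragraph{Step 3 (Total weight).} For $\sigma\equiv1$, the right side of \eqref{eq:episode} is at most $\kappa$. By \eqref{eq:drift},
\[
\E\overline W_{t+1}\le(1-\gamma\rho\epsilon)\,\E\overline W_t+\gamma\kappa .
\]
Since $\overline W_1\le\kappa/(\rho\epsilon)$, induction gives $\E\overline W_t\le\kappa/(\rho\epsilon)$ for all $t$. Taking $\sigma\equiv H+1$ in \eqref{eq:episode} now proves \eqref{eq:complete}.

\paragraph{Step 4 (Deviation).} For $g\in[0,1]$,
\[
\log(1+\gamma g-\gamma\rho\epsilon)\ge\log(1+\gamma g)+\log(1-\gamma\rho\epsilon)\ge g\log(1+\gamma)-\frac{\gamma\rho\epsilon}{1-\gamma}.
\]
By Jensen's inequality and Step 3, $\E\log W_{n+1}(\pi)\le\log(\kappa/\epsilon)$. Therefore
\[
\log(1+\gamma)\sum_t\E g_t(\pi)\le\log\frac{\kappa|\calV|}\epsilon+\frac{n\gamma\rho\epsilon}{1-\gamma}.
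\]
For $\gamma\le1/2$ we have $\log(1+\gamma)\ge\gamma/(1+\gamma/2)$ and $(1+\gamma/2)/(1-\gamma)\le1+3\gamma$. This proves \eqref{eq:sound}.\qed

\subsection{Proof of Corollary~\ref{cor:tuned}}

Let $\kappa=1+\eta/2$. The pair $(\rho,\kappa)$ is admissible because
\[
\rho(1-e^{-\kappa/\rho})\ge\kappa-\frac{\kappa^2}{2\rho}\ge1+\frac\eta2-\frac{3\eta}8\ge1,
\]
and the tolerance satisfies $6\epsilon\le1/\rho$. Handoff cost and deviation are affine in the survival process, so their values for $\bar\tau$ are the averages in Theorem~\ref{thm:competitive}. Since $\pi^\star\in\calV$, inequality \eqref{eq:sound} bounds the deviation by $36\epsilon/\eta+2\epsilon\le38\epsilon/\eta$.

Let $\sigma$ be as in the statement. Since $\pi_0\in\calV$, the triangle inequality makes $\sigma$ feasible for $\OPT_N(6\epsilon)$. By \eqref{eq:lipschitz}, $\OPT_N(6\epsilon)\le\alpha_N(\pi^\star,\sigma)+3\epsilon$. Now apply \eqref{eq:competitive}, noting that $3\kappa\epsilon+3/n\le6\epsilon$.\qed

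\subsection{Proof of Theorem~\ref{thm:frontier}}

We hide the usual geometric hard instance for ski rental behind state identifiers that are unlikely to repeat.

\paragraph{Step 1 (Construction).} Define
\[
F(x)\coloneqq\rho\bigl(1-(1-x)^H\bigr)+(1-x)^{H-1}(\kappa-\rho Hx).
\]
Since $(\rho,\kappa)$ is not admissible, $x_0=\kappa/(\rho H)$ satisfies $x_0<1$ and $F(x_0)<1$. Choose a rational $x\in(0,1)$, with denominator $K$, such that $F(x)<1$. Put $q=1-x$ and $\theta=1/(H+1)$.

Let $G$ be the cyclic group of order $(H+1)K$. Fix disjoint sets $I_1,\dots,I_H\subset G$ with $|I_h|=xK$ for $h<H$ and $|I_H|=K$. At least $K$ elements lie outside their union. States are triples $(u,w,f)\in\mathbb N\times G\times\{0,1\}$, and actions are binary. The class consists of $\pi_0\equiv0$ and the policies
\[
\pi_h^i(u,w,f)=\ind[f=1\text{ and }i-w\in I_h],\qquad i\in G .
\]
The environment $M$ stays at a single state with $f=0$.

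Let $Z$ be a large multiple of $K^H$. Let $J:[Z]\to[H]$ be a table in which, for each $h\le H$, exactly a fraction $q^{h-1}$ of the entries are at least $h$. The environment $N_J$ draws $u\in[Z]$ and $w\in G$ uniformly. Its state at step $h$ is $(u,w,f_h)$ with $f_h=\ind[h\le J(u)]$, regardless of the actions. The learner's data are thus independent of the expert, and we may give it the full state sequence of every episode.

\paragraph{Step 2 (The benchmark).} Consider the rule that stops at step one if $J(u)=H$, and otherwise never stops. Its stopping rate is $q^{H-1}$. Its deviation against each $\pi^i$ is
\[
\epsilon\coloneqq\theta x\,\E\bigl[J(u)\ind[J(u)<H]\bigr]=\theta\bigl(1-q^H-Hxq^{H-1}\bigr)>0 .
\]
Consequently,
\begin{equation}\label{eq:benchmark}
\rho\epsilon+\theta\kappa\OPT_{N_J}(\epsilon)\le\theta F(x).
\end{equation}

\paragraph{Step 3 (The learner's loss).} Run the learner's output in one more episode. Let $\nu$ be the first step at which it stops or plays $1$, or $H+1$ if there is none. Put $c_h=xf_h$ for $h<H$, put $c_H=f_H$, and let
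\[
\Lambda\coloneqq\sum_{h<\nu}c_h+\ind[\nu\le H]\in[0,H].
\]
Playing $0$ at step $h$ contradicts a fraction $\theta c_h$ of the policies $\pi^i$, and these sets are disjoint across steps. Playing $1$ contradicts a further fraction at least $\theta$, namely those with $i-w\notin\bigcup_hI_h$. Deviation from a deterministic policy is at least the probability of contradicting it before stopping. Hence
\begin{equation}\label{eq:loss}
\frac1{|G|}\sum_{i\in G}\E\bigl[\Dev_{N_J}(\hat\pi,\pi^i;\tau)\bigr]+\theta\,\E\bigl[\alpha_{N_J}(\hat\pi,\tau)\bigr]\ge\theta\,\E\Lambda .
\end{equation}

\paragraph{Step 4 (Hiding the table).} Let $J=J_0\circ\varsigma$, for a fixed table $J_0$ and a uniform permutation $\varsigma$ of $[Z]$. Compare this with an ideal experiment in which, in each of the $n+1$ episodes, $\varsigma(u)$ is replaced by a fresh uniform element of $[Z]$. Conditioned on there being no collision among the identifiers or among their images, the two experiments have the same law. Their total variation distance is therefore at most $(n+1)^2/Z$.

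In the ideal experiment, given $f_h=1$ and everything seen so far, $f_{h+1}=1$ with probability $q$. We claim that at any step $h\le\min\{\nu,H\}$ with $f_h=1$, the expected remaining contribution to $\Lambda$ is at least $1$. Choosing $\nu=h$ costs $1$. Continuing costs $1$ if $h=H$, and by backward induction costs at least $x+q=1$ if $h<H$. Since $f_1=1$, we get $\E\Lambda\ge1$.

For large $Z$, some table $J$ therefore has
\[
\E\Lambda\ge1-\frac{H(n+1)^2}Z\ge\frac{1+F(x)}2 .
\]
Put $\xi=\theta(1-F(x))/4$. By \eqref{eq:benchmark}, the left side of \eqref{eq:loss} is at least $\rho\epsilon+\theta\kappa\OPT_{N_J}(\epsilon)+2\xi$. Since $\theta\le1$, one of the two claimed inequalities holds for some $\pi^\star=\pi^i$.\qed

\section{Proofs from the Instance-Optimality Section}\label{app:instance}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix demonstrations for which $\calE$ holds, so that $\calV$ is now a fixed set. Fix any $N$. The deviation bound is part of Corollary~\ref{cor:tuned}.

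Take any $\epsilon$-sound informed learner, and let $\alpha$ be its expected handoff cost under $\pi^\star$. Write $\omega$ for its $k$ demonstrations together with its random seed, and $\nu_\pi$ for the law of $\omega$ when the expert is $\pi$. Let its output be $(\hat\pi_\omega,\tau_\omega)$, with survival process $p^\omega$.

\paragraph{Step 1 (Validators are indistinguishable).} We use $\TV\le\sqrt{2D^2}$ and the subadditivity of $D^2$ over products. For every $\pi\in\calV$,
\[
\TV(\nu_\pi,\nu_{\pi^\star})\le\sqrt{3kz}\le\beta\coloneqq\eta/4 .
\]

\paragraph{Step 2 (A single rule).} Define
\[
p_h\coloneqq\int p_h^\omega\,d\nu_{\pi^\star}(\omega),\qquad\tilde p_h\coloneqq\frac{(p_h-\beta)_+}{1-\beta}.
\]
Then $\tilde p$ is a survival process. Let $\sigma$ be the corresponding rule.

\paragraph{Step 3 (Soundness against every validator).} Fix $\pi\in\calV$, and let $\nu=\nu_\pi\wedge\nu_{\pi^\star}$ be the minimum of the two measures. Since $\nu_{\pi^\star}-\nu$ has mass at most $\beta$, on every history we have
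\[
(1-\beta)\tilde p_h\le\int p_h^\omega\,d\nu(\omega).
\]
Multiply by the nonnegative rent $r_h^{\pi^\star,\pi}$, sum over $h$, and take expectations under $(N,\pi^\star)$. Lemma~\ref{lem:rent} and the triangle inequality give
\begin{align*}
(1-\beta)\Dev_N(\pi^\star,\pi;\sigma)&\le\int\Dev_N(\pi^\star,\pi;\tau_\omega)\,d\nu\\
&\le\int\Dev_N(\hat\pi_\omega,\pi^\star;\tau_\omega)\,d\nu_{\pi^\star}+\int\Dev_N(\hat\pi_\omega,\pi;\tau_\omega)\,d\nu_\pi\le2\epsilon .
\end{align*}
As $\beta\le1/4$, we obtain $\max_{\pi\in\calV}\Dev_N(\pi^\star,\pi;\sigma)\le3\epsilon$.

\paragraph{Step 4 (Handoff cost).} We have
\[
\alpha_N(\pi^\star,\sigma)=\E^{N,\pi^\star}\sum_{h=1}^H(\lambda_h-\lambda_{h+1})(1-\tilde p_h)
\qquad\text{and}\qquad
1-\tilde p_h\le\frac{1-p_h}{1-\beta}.
\]
Together with \eqref{eq:lipschitz}, these give
\[
(1-\beta)\,\alpha_N(\pi^\star,\sigma)\le\int\alpha_N(\pi^\star,\tau_\omega)\,d\nu_{\pi^\star}\le\alpha+\epsilon .
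\]
Since $(1+\eta/2)/(1-\eta/4)\le1+\eta$, Corollary~\ref{cor:tuned} bounds our handoff cost by $(1+\eta)(\alpha+\epsilon)+6\epsilon\le(1+\eta)\alpha+8\epsilon$. Taking the infimum over informed learners completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:log}}

Let $A=\{1,\dots,K\}$ and $B=\{K+1,\dots,2K\}$. States are vectors $x\in\{0,1\}^{2K}$, and $\pi^i(x)=x_i$. The test environment is the point mass at the indicator vector of $B$. In $M_0$ the coordinates are independent, with mean $1/3$ on $A$ and $2/3$ on $B$. For $j\in A$, the environment $M_j$ is the same except that coordinate $j$ has mean $2/3$.

\paragraph{Informed learners.} Given $M_0$, play $1$ if and only if at least half the labels are $1$. Given $M_j$, do the same unless all the labels agree with coordinate $j$, in which case play $0$. These learners never stop. By Hoeffding's inequality, they err with probability at most $e^{-k/18}+(5/9)^k\le\epsilon$ for every expert.

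\paragraph{Uninformed learners.} In experiment 1, the environment is $M_0$ and the expert is uniform on $B$. In experiment 2, we draw $j$ uniformly from $A$ and use $M_j$ with expert $\pi^j$. Let $x^i\in\{0,1\}^m$ list the $i$th coordinates of the training states, and let $y$ list the labels. Write $P_v$ for the law of $m$ independent bits of mean $v$.

Consider the reference law under which the states come from $M_0$ and $y\sim P_{2/3}$ is independent of them. The two experiments have likelihood ratios
\[
\frac1K\sum_{i\in B}\frac{\ind[x^i=y]}{P_{2/3}(y)}\qquad\text{and}\qquad\frac1K\sum_{j\in A}\frac{\ind[x^j=y]}{P_{1/3}(y)}
\]
with respect to it. Given $y$, each ratio has mean one and variance at most $3^m/K$. The two experiments are therefore within total variation distance $\sqrt{3^m/K}\le0.1$ of each other.

By soundness, the learner plays $1$ with probability at most $0.1$ in experiment 2, and hence at most $0.2$ in experiment 1. It plays $0$ with probability at most $0.1$ in experiment 1. It thus stops there with probability at least $0.7$.\qed

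\section{Proofs from the Structured-Shift Section}

Under a Markov expert, the states form a Markov chain. By the definition of $\sigma_C$, every nonnegative function $f$ satisfies
\begin{equation}\label{eq:cover}
\E^{N,\pi^\star}\bigl[f(s_{h-1},s_h)\ind[h<\sigma_C]\bigr]\le C\,\E^{M,\pi^\star}\bigl[f(s_{h-1},s_h)\bigr].
\end{equation}

\subsection{Proof of Lemma~\ref{lem:hitting}}

Let $u_h(s)$ be the probability that the training chain, started from $s$ at time $h$, meets $A$ at some time $j\ge h$. Put $U_h=u_h(s_h)$. All expectations in this proof are under $(M,\pi^\star)$. Under that law $U$ is a supermartingale in $[0,1]$, and $q\coloneqq\E U_1$ is the probability of meeting $A$. In particular $\E U_h^2\le q$. Also,
\begin{align*}
\E(U_h-U_{h-1})^2&=\E U_h^2-\E U_{h-1}^2+2\E\bigl[U_{h-1}(U_{h-1}-U_h)\bigr]\\
&\le\E U_h^2-\E U_{h-1}^2+2(\E U_{h-1}-\E U_h),
\end{align*}
because $U_{h-1}\le1$ and $U_{h-1}-U_h$ has nonnegative conditional mean. Summing over $h$ and using $U_H^2\le U_H$ gives $\sum_{h=2}^H\E(U_h-U_{h-1})^2\le2q$.

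If a path meets $A$ at time $j<\sigma_C$, then $U_j=1$. Since $U_h^2-U_{h-1}^2\le2U_h|U_h-U_{h-1}|$, such a path satisfies
\[
1\le U_1^2\,\ind[1<\sigma_C]+2\sum_{h=2}^HU_h|U_h-U_{h-1}|\,\ind[h<\sigma_C].
\]
Apart from its indicator, each term is a nonnegative function of one transition. By \eqref{eq:cover} and the Cauchy--Schwarz inequality, the probability of such a path in $N$ is at most
\[
C\Bigl(q+2\sqrt{(H-1)q}\,\sqrt{2q}\Bigr)=Cq\Bigl(1+\sqrt{8(H-1)}\Bigr)\le3C\sqrt H\,q .\tag*{\qed}
\]

\subsection{A supporting Hellinger lemma}

Bounds of the following kind are classical for Hellinger processes \citep[Chapter V]{JS}. We include a proof with explicit constants.

\begin{lemma}\label{lem:hellinger}
Fix $\pi\in\Pi$, let $d_h(s)=D^2(\pi_h(\cdot\mid s),\pi^\star_h(\cdot\mid s))$, and let $S_h=\sum_{j\le h}d_j(s_j)$. For every environment $E$ and stopping time $\zeta$,
\[
\E^{E,\pi^\star}\min\{1,S_H\}\le4D^2(\calP_E^\pi,\calP_E^{\pi^\star})
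\qquad\text{and}\qquad
\Dev_E(\pi^\star,\pi;\zeta)\le\sqrt{8\,\E^{E,\pi^\star}S_{\zeta-1}} .
\]
\end{lemma}

\begin{proof}
Work under $(E,\pi^\star)$ and abbreviate $d_h=d_h(s_h)$. Put $X_h=\sqrt{\pi_h(a_h\mid s_h)/\pi_h^\star(a_h\mid s_h)}$ and $Y_h=\prod_{j\le h}X_j$. Given $\calG_h$, we have $\E X_h=1-d_h$ and $\E X_h^2\le1$, and hence $\E(1-X_h)^2\le2d_h$.

For the first claim, write $D^2$ for the trajectory distance and $\ell=\min\{1,S_H\}$. We have $\E Y_H=1-D^2$ and $\E(1-Y_H)^2\le2D^2$. Since $(1-d)e^d\le1$, the process $Y_he^{S_h}$ is a supermartingale. Thus $\E[Y_H\ell]\le\E[Y_H(e^{S_H}-1)]\le D^2$. The claim follows from
\[
\ell\le\ell(1+Y_H^2)\le2Y_H\ell+(1-Y_H)^2 .
\]

For the second claim, let $\psi(y)=(1-y)_+^2$. If $0\le y\le1$, then
\[
\E[\psi(yX_h)\mid\calG_h]\le\E\bigl[\bigl((1-y)+y(1-X_h)\bigr)^2\bigm|\calG_h\bigr]\le\psi(y)+2yd_h .
\]
If $y>1$, then $\psi(yX_h)\le(1-X_h)^2$. In both cases the conditional increment of $\psi(Y_h)$ is at most $2d_h$, so $\E\psi(Y_{\zeta-1})\le2\E S_{\zeta-1}$. By Lemma~\ref{lem:rent}, the deviation is
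\[
\E(1-Y_{\zeta-1}^2)_+\le2\,\E(1-Y_{\zeta-1})_+\le2\sqrt{\E\psi(Y_{\zeta-1})}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coverage}}

Work on $\calE$ and fix $\pi\in\calV$. By Corollary~\ref{cor:tuned}, it suffices to show that $\Dev_N(\pi^\star,\pi;\sigma_C)\le3\epsilon$.

\paragraph{Deterministic classes.} Let $A$ be the set on which $\pi$ and $\pi^\star$ disagree. The training chain meets $A$ with probability $D^2(\calP_M^\pi,\calP_M^{\pi^\star})\le\frac32z$. The deviation is the probability that the test chain meets $A$ before $\sigma_C$. By Lemma~\ref{lem:hitting}, this is at most $\frac92C\sqrt Hz\le\epsilon$.

\paragraph{Stochastic classes.} In the notation of Lemma~\ref{lem:hellinger}, let $v_h(s)$ be the expectation of $1-\prod_{j\ge h}(1-d_j(s_j))$ for the training chain started from $s$ at time $h$. Put $v_{H+1}=0$, and let $\bar v_h(s)$ be the expectation of $v_{h+1}(s_{h+1})$ for the same chain. Then $v_h=d_h+(1-d_h)\bar v_h$, so
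\begin{equation}\label{eq:potential}
v_h-\bar v_h=d_h(1-\bar v_h)\ge d_h(1-v_h)\ge0 .
\end{equation}
Thus $v_h(s_h)$ is a nonnegative supermartingale in $M$. By Lemma~\ref{lem:hellinger}, its initial mean is at most $\E^{M,\pi^\star}\min\{1,S_H\}\le6z$.

Let $A=\{(h,s):v_h(s)>1/2\}$. By the maximal inequality, the training chain meets $A$ with probability at most $12z$. Summing \eqref{eq:potential} in expectation gives
\[
\sum_h\E^{M,\pi^\star}\bigl[d_h(s_h)\ind[(h,s_h)\notin A]\bigr]\le12z .
\]
Let $\zeta$ be the minimum of $\sigma_C$ and the first time in $A$. Lemma~\ref{lem:hitting} gives $\Pr_{N,\pi^\star}(\zeta<\sigma_C)\le36C\sqrt Hz$, and \eqref{eq:cover} gives $\E^{N,\pi^\star}S_{\zeta-1}\le12Cz$. By the first equality in Lemma~\ref{lem:rent} and then Lemma~\ref{lem:hellinger},
\[
\Dev_N(\pi^\star,\pi;\sigma_C)\le\Pr_{N,\pi^\star}(\zeta<\sigma_C)+\Dev_N(\pi^\star,\pi;\zeta)\le36C\sqrt Hz+10\sqrt{Cz}\le3\epsilon .\tag*{\qed}
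\]

\subsection{Proof of Theorem~\ref{thm:coverage-lower}}

\paragraph{Step 1 (Construction).} Let $\ell=\lfloor H/(16\epsilon)\rfloor$, so that $\ell\ge H/(32\epsilon)\ge H$. The states are the sites of $d$ disjoint cycles of length $\ell$, together with one absorbing state. The actions are $\{0,1,2\}$ and do not affect the dynamics. A policy in $\Pi$ marks one site in each cycle with a label in $\{1,2\}$. It plays that label at the marked site and plays $0$ elsewhere. Thus $\log|\Pi|=d\log(2\ell)\le d\log(H/\epsilon)$.

With probability $2/C$, the environment $M$ starts at a uniform site and performs a simple random walk. Otherwise it stays in the absorbing state. The environment $N$ starts at a uniform site and always moves clockwise. Hence $\mu_h^N\le C\mu_h^M$ for all $h$.

\paragraph{Step 2 (Most sites are unseen).} By Doob's $L^2$ inequality, the expected maximum displacement of the walk is at most $2\sqrt H$. One walk therefore visits at most $5\sqrt H$ sites in expectation. With $m\le Cd\sqrt H/(3200\epsilon)$ demonstrations, the expected fraction of visited sites is at most
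\[
\frac{10m\sqrt H}{Cd\ell}\le\frac1{10}.
\]

\paragraph{Step 3 (Unseen sites force stopping).} Draw the expert uniformly from $\Pi$, and condition on the training states, which are independent of it. Fix a cycle, let $U$ be its set of unvisited sites, and put $f=|U|/\ell$. Fix a test path $T$ in this cycle, and put $y=|U\cap T|/H$. Let $\theta=H/(2\ell)\ge8\epsilon$.

The mark of this cycle lies in $U$ with probability $f$. Given this event, its site and label are uniform on $U\times\{1,2\}$ and independent of the learner's behavior along $T$. If the learner does not stop, it then plays the wrong action at the mark with probability at least $|U\cap T|/(2|U|)$. Therefore, on this path,
\[
\theta\Pr(\text{stop})+\Pr(\text{wrong action before stopping})\ge\min\Bigl\{\theta f,\frac{|U\cap T|}{2\ell}\Bigr\}=\theta\min\{f,y\}\ge\theta fy .
\]
The average of $y$ over the paths in the cycle is $f$. Now average over cycles and training states. Since $\E f^2\ge(\E f)^2\ge0.81$,
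\[
\theta\,\E\bigl[\alpha_N(\hat\pi,\tau)\bigr]+\E\bigl[\Dev_N(\hat\pi,\pi^\star;\tau)\bigr]\ge0.81\,\theta .
\]
For an $\epsilon$-sound learner the second term is at most $\theta/8$. Its stopping probability, averaged over experts, is therefore greater than $1/2$.\qed

\end{document}
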